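# Convergence of the Generalized EigenGame by Comparing Two Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Gemp, Chen and McWilliams (2023) describe the top-$k$ solution of the symmetric generalized eigenvalue problem as the Nash equilibrium of a game. Their main guarantee is that a parallel algorithm, $\gamma$-EigenGame, reaches this equilibrium with probability one. Their argument tracks how errors propagate between players and then appeals to stochastic approximation on manifolds. We give a short proof that needs neither, and uses no stable manifold theorem. Each player maximizes a Rayleigh quotient with a matrix that converges, at a rate that does not matter. A quadratic form in the difference of two trajectories shows that the points trapped near a wrong eigenspace meet each meridian of the sphere at most once, and so form a null set. The proof allows any vanishing, non-summable step sizes. We also show that the positivity assumption of the equilibrium theorem, omitted from the printed convergence theorem, is necessary for convergence when $k\ge2$.

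## 1 Introduction

Let $A$ and $B$ be symmetric $d\times d$ matrices with $B\succ0$. The symmetric generalized eigenvalue problem (SGEP) asks for the solutions of
$$Av=\lambda Bv. \tag{1}$$
Principal component analysis, canonical correlation analysis and linear discriminant analysis all take this form.

Gemp, Chen and McWilliams (2023), hereafter GCM, assign one player to each of the top $k$ eigenvectors. Their Theorem 1 identifies the equilibrium of the resulting game. Their Theorem 2, which takes up most of their analysis, states that simultaneous full-batch updates converge to it from a random start. Any proof of the latter faces two obstacles.

**Moving Parents:** A player is updated using its predecessors' current estimates, which are in general never exact.

**Wrong Eigenvectors:** The lower eigenvectors are stationary too. They need not be isolated, since nothing is assumed about multiplicities below $\lambda_k$.

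We handle both obstacles with one statement about a single player. Our contributions are

- A self-contained proof of both theorems, in which convergence rests on three short lemmas,
- A weaker step size condition, with $\eta_t\to0$ in place of square-summability,
- A proof that the convergence statement is false in every case that our theorem excludes.

Beyond calculus, the spectral theorem and Fubini's theorem, we use two textbook facts, both stated in Appx. C.

## 2 The Game: Utilities, Deflation, and Equilibrium

Let $\mathcal S$ be the unit sphere of $\mathbb R^d$. We take $d\ge2$, since $d=1$ is trivial. "Null" and "almost every" refer to uniform measure on $\mathcal S$ or its powers. Write $b(x)=x^\top Bx$, and let $\beta>0$ be the minimum of $b$ on $\mathcal S$.

By the spectral theorem for $B^{-1/2}AB^{-1/2}$, the pair $(A,B)$ has real eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and a $B$-orthogonal basis of eigenvectors $v_1,\dots,v_d\in\mathcal S$. Put $y_p=v_p/\sqrt{b(v_p)}$. Throughout, the top-$k$ eigengaps are positive:
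$$\lambda_1>\dots>\lambda_k>\lambda_{k+1}\qquad(\lambda_{d+1}=-\infty). \tag{2}$$

In GCM's $\Gamma$-EigenGame, **player** $i\in\{1,\dots,k\}$ picks a **strategy** $\hat v_i\in\mathcal S$. Its parents are the players $j<i$, and its **utility** is
$$u_i=\hat\lambda_i-\sum_{j<i}\hat\lambda_j(\hat y_i^\top B\hat y_j)^2,\qquad \hat y_j=\frac{\hat v_j}{\sqrt{b(\hat v_j)}},\quad \hat\lambda_j=\hat y_j^\top A\hat y_j .$$
Following GCM, define the deflated matrix
$$A_i=\Big(I-\sum_{j<i}By_jy_j^\top\Big)A=A-\sum_{j<i}\lambda_jBy_jy_j^\top B .$$
The second expression shows that $A_i$ is symmetric.

**Lemma 1 (Deflated Spectrum).** *Let $i\le k$. The pair $(A_i,B)$ has eigenvectors $v_1,\dots,v_d$, with eigenvalues $0,\dots,0,\lambda_i,\dots,\lambda_d$. If $i=1$ or $\lambda_i>0$, its largest eigenvalue is $\lambda_i$, with eigenspace $\mathbb Rv_i$.*

*Proof.* By $B$-orthogonality, $A_iv_p=0$ for $p<i$ and $A_iv_p=\lambda_pBv_p$ for $p\ge i$. Now use (2). ∎

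**Theorem 1 (Nash Property).** *If (2) holds and $\lambda_k>0$, then, up to signs, $(v_1,\dots,v_k)$ is the only Nash equilibrium, and it is strict.*

*Proof.* If $\hat v_j=\pm v_j$ for all $j<i$, then $u_i$ is the Rayleigh quotient $\hat v_i^\top A_i\hat v_i/b(\hat v_i)$. By Lemma 1, its maximizers are exactly $\pm v_i$. Induct on $i$. ∎

## 3 The Algorithm: One Player and Two Trajectories

Full-batch $\gamma$-EigenGame (GCM, Algorithm 1) draws the initial strategies independently and uniformly from $\mathcal S$. At each time $t\ge1$, all players compute
$$\tilde\nabla_i=b(\hat v_i)A\hat v_i-(\hat v_i^\top A\hat v_i)B\hat v_i-\sum_{j<i}(\hat v_i^\top A\hat y_j)\big[b(\hat v_i)B\hat y_j-(\hat v_i^\top B\hat y_j)B\hat v_i\big]$$
and replace $\hat v_i$ by $(\hat v_i+\eta_t\tilde\nabla_i)/\|\hat v_i+\eta_t\tilde\nabla_i\|$. We assume
$$\eta_t\ge0,\qquad \eta_t\to0,\qquad \sum_t\eta_t=\infty. \tag{3}$$
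This includes every square-summable, non-summable schedule, however large its first steps.

**Theorem 2 (Global Convergence).** *Assume (2) and (3), and assume $\lambda_k>0$ if $k\ge2$. With probability one, each $\hat v_i(t)$ converges to $v_i$ or to $-v_i$.*

GCM assume positivity in their Lemma 1, on which their convergence proof depends, but do not repeat it in their Theorem 2. It cannot be dropped. For $A=\operatorname{diag}(1,-1,-2)$ and $B=I$ we have $A_2=\operatorname{diag}(0,-1,-2)$, so player 2 prefers to copy its parent. The following result, proved in Appx. D and not used elsewhere, shows that Theorem 2 covers every instance in which the printed statement is true.

**Proposition 1 (Positivity Is Necessary).** *Assume (2), (3) and $k\ge2$. The convergence in Theorem 2 fails with probability one if $\lambda_k<0$, and with positive probability if $\lambda_k=0$.*

**Reduction to One Player.** For any $d\times d$ matrix $N$, symmetric or not, set
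$$g_N(x)=b(x)Nx-(x^\top Nx)Bx .$$
This field is linear in $N$, vanishes for $N=B$, and satisfies $x^\top g_N(x)=0$. The normalized step along it from $x\in\mathcal S$ is therefore
$$F_{\eta,N}(x)=\frac{x+\eta g_N(x)}{\sqrt{1+\eta^2\|g_N(x)\|^2}}. \tag{4}$$
The $j$th penalty term in $\tilde\nabla_i$ is $g_N(\hat v_i)$ with $N=B\hat y_j\hat y_j^\top A$. Hence, wherever the parents are,
$$\hat v_i(t+1)=F_{\eta_t,M_i(t)}\big(\hat v_i(t)\big),\qquad M_i(t)=\Big(I-\sum_{j<i}B\hat y_j(t)\hat y_j(t)^\top\Big)A. \tag{5}$$
The matrices $M_i(t)$ do not depend on the initial strategy of player $i$. If each parent $j$ converges to $\pm v_j$, they tend to $A_i$. It is thus enough to study one player driven by a given convergent sequence of matrices.

**Proposition 2 (One Player).** *Let $M_t$ be real matrices converging to a symmetric matrix $M$, and let $\lambda$ be the largest eigenvalue of $(M,B)$. Assume (3) and put $F_t=F_{\eta_t,M_t}$. For almost every $x_1\in\mathcal S$, the trajectory $x_{t+1}=F_t(x_t)$ satisfies $(M-\lambda B)x_t\to0$.*

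The convergence of $M_t$ enters only through the following expansion. The right side of (4) is smooth in $(\eta,N,x)$ for all $x\in\mathbb R^d$. By Taylor's formula it equals $x+\eta g_N(x)+\eta^2H(\eta,N,x)$ with $H$ smooth. Therefore
$$F_t(x)=x+\eta_t\big(g_M(x)+\xi_t(x)\big),\qquad \xi_t=g_{M_t-M}+\eta_tH(\eta_t,M_t,\cdot). \tag{6}$$
On the closed unit ball, both the supremum norm and the Lipschitz constant of $\xi_t$ tend to $0$. In particular, $\|x_{t+1}-x_t\|=O(\eta_t)$.

The next three lemmas are stated in the setting of Proposition 2 and proved in Appx. A, B and C.

**Lemma 2 (Settling).** *For every trajectory there is an eigenvalue $\mu$ of $(M,B)$ with $(M-\mu B)x_t\to0$.*

**Lemma 3 (Trapped Points).** *For each $\mu<\lambda$ there is $\delta>0$ such that, for all large $T$, the set*
$$Z_{\mu,T}=\{x_T\in\mathcal S:\ \|(M-\mu B)x_t\|\le\delta\ \text{ for all }t\ge T\}$$
*is null. Here the trajectory starts from $x_T$ at time $T$.*

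**Lemma 4 (Null Preimages).** *For all $\eta$ and $N$, the preimage of a null set under $F_{\eta,N}:\mathcal S\to\mathcal S$ is null.*

*Proof of Proposition 2.* If the conclusion fails for $x_1$, then Lemma 2 holds with an eigenvalue $\mu<\lambda$. So $x_1\in(F_{T-1}\circ\dots\circ F_1)^{-1}(Z_{\mu,T})$ for all large $T$. By Lemmas 3 and 4, all such $x_1$ lie in a countable union of null sets. ∎

*Proof of Theorem 2.* We induct on $i$. For almost every choice of the first $i-1$ initial strategies, the parents converge and $M_i(t)\to A_i$. Fix such a choice. By (5), Proposition 2 and Lemma 1, the distance from $\hat v_i(t)$ to $\{v_i,-v_i\}$ tends to $0$ for almost every $\hat v_i(1)$. The steps tend to $0$, so the sign is eventually constant. The convergence event is Borel, because the iterates are continuous functions of the initial strategies. Fubini's theorem completes the induction. ∎

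## 4 Related Work

The closest work is GCM, and we know of no other proof of their convergence theorem. The game, the algorithm and the deflation view with exact parents are theirs, building on Gemp et al. (2021; 2022). They bound the error that an inexact parent causes in its child, using estimates from the case $B=I$ and two lemmas on the distortion of angles. They then apply a theorem of Shah (2017), by which the iterates track an ODE over bounded time windows. Tracking does not by itself exclude wrong eigenvectors, and the only initial points GCM discard are minimizers of the utilities. More must be discarded: for $B=I$, a first player starting in $v_1^\perp$ never leaves it. Our proof removes the error analysis and the ODE, and Lemmas 3 and 4 supply the exclusion.

Liao et al. (2025) also treat parallel deflation as a top-1 solver applied to a changing matrix. They obtain rates for $B=I$, for a different algorithm, assuming that the solver contracts toward the top eigenvector.

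Showing that trapped points form a null set and then pulling that set back is the usual plan for saddle avoidance (Lee et al., 2019; Panageas et al., 2019). Muşat and Boumal (2026) carry it out for vanishing steps and non-isolated saddles by a graph transform. They treat large steps through the property in Lemma 4, using the Jacobian criterion of Ponomarev (1987). Their theorem concerns points fixed by every update, which a child's wrong eigenvectors need not be while its parents move. Qiu et al. (2026) dispense with common fixed points through a Lyapunov–Perron construction, assuming invertible updates and convergent weighted error series. Both works construct Lipschitz graphs containing the trapped points. We need only that no two trapped points share a meridian.

The individual tools are classical. Lemma 2 uses standard arguments for gradient methods with vanishing errors (compare Benaïm, 1999; Bertsekas and Tsitsiklis, 2000). Lemma 3 adapts the invariant cone argument of Hadamard–Perron theory (Katok and Hasselblatt, 1995, §6.2), written with an indefinite quadratic form as in Lewowicz (1980). It is short here because, along an entire eigenspace, the derivative of $g_M$ is a positive multiple of the single symmetric matrix $M-\mu B$. One cone therefore serves the whole eigenspace, and trajectories need not converge to a point.

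## 5 Conclusion

The convergence of full-batch $\gamma$-EigenGame reduces to a statement about one player and a convergent sequence of matrices. That statement follows from ascent of the Rayleigh quotient and a comparison of two trajectories. Like the original theorem, the result is asymptotic and does not cover the minibatch algorithm.

# Appendices

## A Every Trajectory Settles

*Proof of Lemma 2.* Put
$$R(x)=\frac{x^\top Mx}{b(x)},\qquad h(x)=2\|Mx-R(x)Bx\|^2,\qquad r_t=R(x_t).$$
Since $\nabla R=2g_M/b^2$, we have $\nabla R^\top g_M=h$. So (6) gives
$$r_{t+1}-r_t=\eta_t\big(h(x_t)+o(1)\big). \tag{7}$$

**1. The quotient converges.** Let $a$ be a real number that is not an eigenvalue of $(M,B)$. Choose $\epsilon>0$ so that $[a,a+\epsilon]$ contains no eigenvalue. By compactness, $h$ is bounded away from $0$ on $\{x\in\mathcal S:a\le R(x)\le a+\epsilon\}$.

For large $t$, it follows that $r_t\ge a$ implies $r_{t+1}\ge a$. Indeed, the increment (7) is nonnegative when $a\le r_t\le a+\epsilon$, and its size is always below $\epsilon$. So $a$ cannot lie strictly between $\liminf r_t$ and $\limsup r_t$. There are only finitely many eigenvalues, so $r_t$ has a limit $\mu$.

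**2. The residual vanishes.** Fix $\tau>0$. Given $t$, let $m$ be the least index with $\sum_{t\le s<m}\eta_s\ge\tau$. The steps are $O(\eta_s)$ and $h$ is Lipschitz on $\mathcal S$. Hence $h(x_s)\ge h(x_t)-K\tau$ for $t\le s<m$, with $K$ independent of $t$ and $\tau$. Summing (7) over these $s$ gives
$$h(x_t)\le K\tau+\frac{|r_m-r_t|}{\tau}+o(1).$$
Letting $t\to\infty$ and then $\tau\to0$ shows that $h(x_t)\to0$. Thus $(M-\mu B)x_t\to0$. Since $\|x_t\|=1$, the matrix $M-\mu B$ is singular, so $\mu$ is an eigenvalue. ∎

## B Trapped Points Form a Null Set

*Proof of Lemma 3.* *Approach:* We find a quadratic form that is nonpositive on the difference of any two trapped points, but would be positive if they were distinct points of one meridian.

Let $C=M-\mu B$, so that $g_M=g_C$. A top eigenvector $v$ of $(M,B)$ has $v^\top Cv=(\lambda-\mu)b(v)>0$, so the symmetric matrix $C$ has a positive eigenvalue. Let $c$ be its least positive eigenvalue, and let $P$ be the orthogonal projector onto the sum of its positive eigenspaces. Put $J=2P-I$ and
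$$q(w)=w^\top Jw=2\|Pw\|^2-\|w\|^2 .$$
Then $\|J\|=1$ and $JC\succeq cP$. Set
$$L=5\|B\|+1,\qquad K=2L+(\|B\|\|C\|+L)^2,\qquad \delta=\min\Big\{1,\ \frac c2,\ \frac{\beta c}{2K}\Big\}.$$
Let $T$ be so large that $\eta_t$ and the Lipschitz constant of $\xi_t$ are at most $\delta$ for all $t\ge T$. Write $Z=Z_{\mu,T}$, a closed set.

**1. Any $x_T,x'_T\in Z$ satisfy $q(x_T-x'_T)\le0$.** For $x,x'\in\mathcal S$ and $w=x-x'$, expanding gives
$$g_C(x)-g_C(x')=b(x)Cw+\big(b(x)-b(x')\big)Cx'-\big(w^\top C(x+x')\big)Bx-(x'^\top Cx')Bw .$$
If $\|Cx\|,\|Cx'\|\le\delta$, the last three terms have total norm at most $5\|B\|\delta\|w\|$. By (6), the difference $w_t=x_t-x'_t$ of the two trajectories therefore obeys, for $t\ge T$,
$$w_{t+1}=w_t+\eta_t\big(b(x_t)Cw_t+\zeta_t\big),\qquad \|\zeta_t\|\le L\delta\|w_t\| .$$
Expanding $q(w_{t+1})$ and using $JC\succeq cP$ and $\eta_t\le\delta\le1$, we get
$$q(w_{t+1})\ge q(w_t)+\eta_t\big(2\beta c\|Pw_t\|^2-K\delta\|w_t\|^2\big).$$
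If $q(w_t)>0$, then $2\|Pw_t\|^2>\|w_t\|^2\ge q(w_t)$, and so
$$q(w_{t+1})\ge\big(1+\tfrac12\beta c\,\eta_t\big)\,q(w_t).$$
Since $\sum\eta_t=\infty$, a positive $q(w_T)$ would force $q(w_t)\to\infty$. This is impossible because $\|w_t\|\le2$.

**2. Each meridian meets $Z$ at most once.** Take a unit vector $e$ with $Ce=ce$. For each unit vector $z\perp e$, consider the meridian
$$\theta\mapsto z\cos\theta+e\sin\theta,\qquad |\theta|\le\pi/2 .$$
A point $x\in Z$ has $|e^\top x|=|e^\top Cx|/c\le1/2$, so its latitude satisfies $|\theta|\le\pi/6$.

Suppose two distinct points of $Z$ lie on one meridian, and let $\phi$ be the mean of their latitudes. Their difference is a nonzero multiple of the unit vector $w=e\cos\phi-z\sin\phi$. Since $Pe=e$, we have $\|Pw\|\ge e^\top w=\cos\phi$. Hence $q(w)\ge2\cos^2\phi-1>0$, contradicting step 1.

In the coordinates $(\theta,z)$, uniform measure is proportional to $\cos^{d-2}\theta\,d\theta\,dz$. By Fubini's theorem, $Z$ is null. ∎

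## C Preimages of Null Sets

We use two standard facts.

1. A smooth map $F:\mathcal S\to\mathcal S$ that is smoothly homotopic to the identity has degree one. It is onto, and its Jacobian determinant integrates to the volume of $\mathcal S$ (Guillemin and Pollack, 1974, Chs. 3–4).
2. A real-analytic function on a connected real-analytic manifold either vanishes identically or has a null zero set (Mityagin, 2020, applied in charts).

*Proof of Lemma 4.* By (4), $F=F_{\eta,N}$ is real-analytic, and the maps $F_{s\eta,N}$ for $0\le s\le1$ join it to the identity. By fact 1, its Jacobian determinant is not identically zero. By fact 2, the determinant vanishes only on a null set. The rest of $\mathcal S$ is covered by countably many open sets on each of which $F$ is a diffeomorphism onto its image. Within each of these, the preimage of a null set is null. ∎

## D Necessity of Positivity

*Proof of Proposition 1.* **Case $\lambda_k<0$.** Fix initial strategies for the first $k-1$ players. We may assume that each converges to its own eigenvector, since otherwise convergence has already failed. By Lemma 1, the largest eigenvalue of $(A_k,B)$ is $0$. Proposition 2 then gives $A_k\hat v_k(t)\to0$ for almost every $\hat v_k(1)$, whereas $A_kv_k=\lambda_kBv_k\ne0$. Apply Fubini's theorem.

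**Case $\lambda_k=0$.** Theorem 2 applies to the first $k-1$ players. Fix initial strategies from which they converge. For a player $i\le k$, Lemma 1 gives $C=A_i-\lambda_iB\preceq0$. Let $Q$ be the orthogonal projector onto the range of $C$, and write
$$x_t=\hat v_i(t),\qquad \rho_t=\|Qx_t\|,\qquad \epsilon_t=\|M_i(t)-A_i\| .$$
Then $g_{M_i(t)}(x_t)=b(x_t)Cx_t+O(\rho_t^2+\epsilon_t)$. The matrix $C$ is negative definite on its range, and the denominator in (4) is at least $1$. So there are positive constants $c,K,\delta,T_0$, independent of the trajectory of player $i$, such that whenever $t\ge T_0$ and $\rho_t\le\delta$,
$$\rho_{t+1}\le(1-c\eta_t)\rho_t+K\eta_t\epsilon_t,\qquad \|x_{t+1}-x_t\|\le K\eta_t(\rho_t+\epsilon_t).$$
Put $\sigma_T=\rho_T+K\sum_{t\ge T}\eta_t\epsilon_t$. If $T\ge T_0$ and $\sigma_T\le\delta$, induction gives $\rho_t\le\sigma_T$ for all $t\ge T$. Summing the two inequalities then gives
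$$\sum_{t\ge T}\eta_t\rho_t\le\frac{\sigma_T}{c},\qquad \sum_{t\ge T}\|x_{t+1}-x_t\|\le\Big(1+\frac Kc\Big)\sigma_T . \tag{8}$$

We claim that $\sum\eta_t\epsilon_t<\infty$ for every player. For player 1, $\epsilon_t=0$. If the claim holds for a player $i<k$, then $\sigma_T\to0$, so $\sum\eta_t\rho_t<\infty$ by (8). For this player $\ker C=\mathbb Rv_i$, so the distance from $x_t$ to $\{\pm v_i\}$ is at most $\sqrt2\rho_t$. The matrix in (5) is a Lipschitz function of the parents and does not depend on their signs. The claim follows by strong induction on $i$.

Finally, take $i=k$, for which $Cv_1=A_kv_1=0$. By choosing $T$ large and a small neighborhood $U$ of $v_1$, we can make $\sigma_T$ as small as we like for all $x_T\in U$. By (8), these trajectories remain near $v_1$ and do not converge to $\pm v_k$. The map $x_1\mapsto x_T$ is continuous, and it is onto by fact 1 of Appx. C. So convergence fails on a nonempty open set of initial strategies for player $k$. This holds for almost every initialization of the parents, and Fubini's theorem gives a positive probability of failure. ∎
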